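# SPLITTING RELAXATIONS AND THE POWER OF REDUCTION PROCEDURES FOR THE BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

Martello and Toth obtained a lower bound for bin packing by alternately relaxing the instance and fixing an alternative that dominates all others. We determine the strength of an extension of this scheme. Items may be split, including a large dummy item preloaded in each bin. A reduction lists the ways of packing a bounded number of items, discards those rejected by a rounded volume bound, and replaces the rest by a common relaxation. We prove that a chain of such reductions can certify the optimal value of every instance, and that chains and extended Frege proofs of the same bound can be converted into each other in polynomial time. Splitting is essential. There are instances with $n$ items and capacity $O(n^7)$ that have chains of polynomial size, but on which enumeration without splitting, started with the large items in separate bins, needs $2^{\Omega(n)}$ subproblems. This holds even with dominance between the completions of a bin, all other relaxations, unlimited memory and the Gilmore–Gomory bound. The results concern the size of proofs, not the time needed to find them.

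*Keywords.* Bin packing problem, lower bound, reduction procedure, dominance criterion, proof complexity.

## 1. Introduction

An instance $P$ of the *bin packing problem* (*BPP*) consists of an integer capacity $C$ and $n$ items with integer sizes $s_1,\dots,s_n$ between $1$ and $C$. One asks for the least number $m$ of bins of capacity $C$ that can hold all the items. An exact solution has two parts: a packing into $m$ bins, and a proof that $m-1$ bins are too few. This paper is about the second part.

Martello and Toth [18] proposed a way of building such proofs. Their Procedure LR fixes every bin whose contents dominate all alternatives, computes an elementary bound on what remains, relaxes the instance, and repeats. They listed three relaxations (splitting an item, decreasing its size, deleting it) and implemented the last. The resulting bound has asymptotic worst-case ratio $\frac34$ (Crainic, Perboli, Pezzuto and Tadei [8]).

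Later exact algorithms rely on enumeration, pruned by dominance and stored subproblems (Fukunaga and Korf [11]) or by the linear program of Gilmore and Gomory [13]; see the survey by Delorme, Iori and Martello [10]. According to a recent preprint [19], the additive error of this linear program is unbounded. On the other hand, the benchmark classes designed to defeat these algorithms have now been solved in polynomial or pseudopolynomial time [9].

To our knowledge, it has not been determined what relaxing and reducing can prove when the relaxations are well chosen. We answer this question for the following extension of the scheme. A dominance shows that one alternative leaves a subproblem which is a relaxation of all the others. We allow the common relaxation to be a new subproblem, and we take as alternatives the ways of packing a bounded number of items. There are two main results.

(a) *With splitting, the scheme is exact and as strong as extended Frege* (Theorem 3.4). Here the contents of a bin may be split too, and each bin is preloaded with a sufficiently large dummy item. Extended Frege is the proof system corresponding to polynomial-time reasoning, and no superpolynomial lower bound is known for it. Every bound that has a short proof in this system therefore has a short proof in the style of Procedure LR, with no global search tree and no linear program.

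(b) *Without splitting, the scheme is exponentially weaker*, even when combined with branching, bin completion with dominance, memory and the Gilmore–Gomory bound (Theorem 4.6). The same instances separate chains of reductions from branch-and-price with Ryan–Foster branching and cuts on at most $n/64$ rows (Theorem 4.8).

The closest precedent for (a) is the theorem of Pitassi and Urquhart [20] that the Hajós calculus for graph colouring is polynomially bounded if and only if extended Frege is. That theorem suggested our question. Merging states into a common relaxation is the principle of relaxed decision diagrams [1], and storing constraints in the digits of numbers is classical [12]. The "dominance rule" of Kołodziejczyk and Thapen [15] is a different, propositional rule.

For (b), the precedents are the knapsack lower bounds of Chvátal [5] and of Jukna and Schnitger [14], and the lift-and-project lower bounds for identical machines of Kurpisz et al. [17]. Our instances encode Tseitin's parity contradictions on expanders, following Urquhart [21].

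Section 2 defines the proofs that we study. Section 3 shows their equivalence with extended Frege, and Section 4 gives the lower bounds.

Throughout, $b\ge2$ is the number of bins to be proved insufficient, and numbers are written in binary.

## 2. Relaxations and reductions

### 2.1. Subproblems

A *subproblem* $N=(h;J)$ consists of residual capacities $h_1,\dots,h_b$ and a multiset $J$ of sizes of *free* items, all nonnegative integers. The order of the bins is immaterial. $N$ is *feasible* if $J$ can be packed into the residual capacities. The *root* of $(P,b)$ is obtained from $b$ empty bins by putting the items larger than $\frac12C$ (or $b$ of them, if there are more) into distinct bins. It is feasible iff $m\le b$.

For any large enough $A$, a subproblem is an ordinary BPP instance with capacity $A$, whose items are $J$ and $b$ *base* items of sizes $A-h_j$. We put no upper limit on $A$; this is the dummy load mentioned above. Applied to this instance, the relaxations of [18] consist of the following moves.

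*Splitting*: Replace a free item by two items of the same total size; or increase some $h_j$ by $x$ and add a free item of size $x$.

*Shrinking*: Decrease or delete a free item; or increase some $h_j$.

The second form of splitting acts on a base item, and we call it *unpacking*. A *relaxation* of $N$ is a subproblem obtained from $N$ by a sequence of moves. It is feasible whenever $N$ is.

*Branching* on a free item $x$ produces, for each $j$ with $h_j\ge x$, the subproblem in which $x$ is removed and $h_j$ is decreased by $x$.

**Definition 2.1.** A *refutation* of $N$ is a finite acyclic digraph with nodes labelled by subproblems, one of them $N$. The successors of each node are either one relaxation of it, or all the subproblems (possibly none) produced by branching on one of its items.

By induction, all nodes of a refutation are infeasible. Different nodes may share a successor, which models the use of memory.

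### 2.2. A rounded volume bound

Call $N$ *overloaded* if, for some positive integer $M$,

$$\sum_{x\in J}\lfloor x/M\rfloor>\sum_{j=1}^b\lfloor h_j/M\rfloor. \tag{1}$$

The case $M=1$ is the volume bound $L_1$ of [18].

**Lemma 2.2.** *Given $N$ and $M$ satisfying* (1), *a refutation of $N$ without shrinking can be constructed in polynomial time.*

**Proof.** Let $H_j=\lfloor h_j/M\rfloor$, and let $t\ge 0$ be least with $2^t>\max_jH_j$. From bin $j$ unpack two items, of sizes $(2^t-1-H_j)M$ and $M-1-(h_j\bmod M)$. All residual capacities now equal $2^tM-1$, and $\sum_x\lfloor x/M\rfloor>b(2^t-1)$.

If some item fits nowhere, branch on it. Otherwise split each item $x$ into *pieces* of sizes $2^rM$ $(0\le r<t)$, following the binary expansion of $\lfloor x/M\rfloor$, and a remainder that we ignore. The pieces have total size greater than $b(2^t-1)M$, so some size $g$ occurs at least $b+1$ times.

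For $0\le i\le b$, let $N_i$ be the subproblem in which $i$ pieces of size $g$ have been put into $i$ different bins. It is unique, since the residual capacities were equal. Branching in $N_i$ on one more such piece produces $N_{i+1}$ (if $i<b$) and possibly a subproblem with two pieces in one bin.

If $g=2^{t-1}M$, the latter never occurs and the refutation is complete. Otherwise unpack these two pieces as a single piece of size $2g$, and unpack the other $i-1$ pieces. The result does not depend on $i$. It has the same residual capacities and total size as $N_0$, and one piece fewer. Hence the construction ends after at most $(|J|+b)t$ rounds. □

As an example, take $C=15$, $b=3$ and $(s)=(6,6,6,6,4,4,4,4,4)$. The bounds $L_1$ and $L_2$ of [18] both give 3, but (1) holds for $M=2$. Splitting each 6 leaves nine pieces of size 4 and four of size 2. One round creates a tenth piece of size 4. Four more rounds create four pieces of size 8, which three bins cannot hold.

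### 2.3. Chains of reductions

**Definition 2.3.** $N'$ is a *$\kappa$-reduction* of $N$ if there is a tree of branchings, rooted at $N$ and of depth at most $\kappa$, in which every subproblem not branched upon is overloaded or has $N'$ as a relaxation. A *$\kappa$-chain* for $(P,b)$ is a sequence $N_0,\dots,N_q$ such that $N_0$ is the root, each $N_{i+1}$ is a $\kappa$-reduction of $N_i$, and $N_q$ satisfies (1) with $M=1$.

Like an iteration of Procedure LR, a reduction turns a feasible subproblem into a feasible one. A chain therefore proves $m>b$. The description of a chain or refutation includes its trees, moves and values of $M$, so it can be checked in polynomial time. Its *size* is the length of this description.

## 3. The power of splitting

In this section we show that a single subproblem can store a set of logical constraints, and that a reduction can add a definition or a consequence to this set.

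### 3.1. Vector subproblems

In a *vector subproblem* each item $x$ has a vector $w(x)$ of nonnegative integers and each bin $j$ has an integer vector $c_j$, with coordinates $0,\dots,D$. We require

$$\sum_x w_d(x)=\sum_j c_{j,d}\qquad(d=1,\dots,D). \tag{2}$$

Coordinate 0 is exempt. Putting an item into a bin removes it and subtracts its vector from that of the bin, which preserves (2). We encode a vector $w$ by the integer $\sum_d w_d\beta^d$, where $\beta$ exceeds the absolute value of every entry that occurs.

**Lemma 3.1.** *If some entry $c_{j,d}$ is negative, the encoded numbers satisfy* (1) *with $M=\beta^{d+1}$.*

**Proof.** For a vector $w$ write $w^+=\sum_{e>d}w_e\beta^{e-d-1}$. Its encoding is $Mw^++\rho$ with $|\rho|<M$. An item has $\rho\ge0$, so it contributes exactly $w(x)^+$ to (1). Each bin $i$ contributes at most $c_i^+$. For bin $j$ we have $\rho\le-\beta^d+(\beta^d-1)<0$, so it contributes $c_j^+-1$. By (2), $\sum_xw(x)^+=\sum_ic_i^+$. □

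### 3.2. Systems and local steps

A *placement* of a set $X$ is a map from $X$ to the bins $\{1,\dots,b\}$. A *system* $S$ consists of a finite set $T$ of *tokens*, integer weights $w(t)\ge0$, integer capacities $c_1,\dots,c_b\ge0$, and a set of *nogoods*. A nogood is a placement of a nonempty subset of $T$.

A placement $f$ of a subset of $T$ *fails* if it extends a nogood, or if $w(f^{-1}(j))>c_j$ for some $j$.

We turn $S$ into a vector subproblem. The tokens are items, and coordinate 0 holds the weights and capacities. For each nogood $\nu$ we add a *guard* item $u_\nu$ and $b$ coordinates $(\nu,j)$. Writing $Z=\nu^{-1}(j)\cup\{u_\nu\}$, coordinate $(\nu,j)$ is defined as follows:

- the items of $Z$ have entry 1;
- bin $j$ has entry $|Z|-1$, and every other bin has entry $|Z|$;
- $(b-1)|Z|-1$ new *filler* items have entry 1.

All unspecified entries of items are 0, so (2) holds. Let $N(S)$ be the encoded subproblem.

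**Definition 3.2.** A *local step* on $X\subseteq T$ changes $S$ into a system $S'$. It may add a set $Y$ of new tokens, add nogoods with domains in $X\cup Y$, and change the capacities and the weights on $X$. Every placement $f$ of $X$ that does not fail in $S$ must extend to a placement $g$ of $X\cup Y$ which extends no new nogood and satisfies

$$c_j-w(f^{-1}(j))=c'_j-w'(g^{-1}(j))\qquad(j=1,\dots,b). \tag{3}$$

**Lemma 3.3.** *If $S'$ arises from $S$ by a local step on $X$, then $N(S')$ is a $(|X|+1)$-reduction of $N(S)$, and unpacking is the only move needed.*

**Proof.** We use the same $\beta$ and the same coordinates for both systems, the new coordinates being zero in $N(S)$. Branch on the tokens of $X$, and let $f$ be a placement so obtained.

If $f$ exceeds a capacity, coordinate 0 has a negative entry and Lemma 3.1 applies. If $f$ extends a nogood $\nu$, branch on $u_\nu$. When $u_\nu$ goes to bin $j$, that bin has received all of $Z$. Its entry in coordinate $(\nu,j)$ is then $-1$, and Lemma 3.1 applies again.

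If $f$ does not fail, start from $N(S')$ and pack $X\cup Y$ according to $g$. For each new nogood $\nu$, choose a token $t$ in its domain with $g(t)\ne\nu(t)$, and put $u_\nu$ into bin $\nu(t)$. No bin $j$ now holds all of $\nu^{-1}(j)\cup\{u_\nu\}$. So no new coordinate has a negative entry, and by (2) the new fillers can be packed so that all these entries become zero.

What remains is exactly $N(S)$ with $X$ packed according to $f$. Indeed, the free items are the same, the old nogood coordinates agree because $g$ extends $f$, and coordinate 0 agrees by (3). Unpacking the items just packed leads from this subproblem to $N(S')$. □

We use three kinds of local step.

*Definition.* Given a function $\varphi$ from placements of $X$ to bins, add a token $y$ of weight 0. Add as nogoods all placements $g$ of $X\cup\{y\}$ with $g(y)\neq\varphi(g|_X)$, and all $\{y\mapsto j\}$ with $j$ outside the range of $\varphi$.

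*Inference.* Add a nogood with domain in $X$, all of whose extensions to $X$ fail.

*Reweighting.* Change the capacities and the weights on $X$ so that (3) holds, with $g=f$, for every placement $f$ of $X$ that extends no nogood. Such a step can be undone by another reweighting.

A defined token is *Boolean* if its range lies in two designated bins, called its true bin and its false bin. We can thus define a Boolean token for any Boolean function of a bounded number of earlier tokens.

### 3.3. Equivalence with extended Frege

We express $m\le b$ by a set of clauses $\Phi(P,b)$, obtained from the usual assignment model. There are variables $x_{ij}$ and, for each item $i$, a clause $x_{i1}\vee\dots\vee x_{ib}$.

Let $p$ be least with $2^p>C$. Each bin $j$ has a $p$-bit counter, whose initial bits are variables fixed by unit clauses to represent $2^p-1-C$. For each $i$ and each power $2^r$ in the binary expansion of $s_i$, the number $2^rx_{ij}$ is added to the counter by half adders at positions $r,\dots,p-1$. A half adder with inputs $a,a'$ has new variables $\sigma$ (sum) and $\tau$ (carry), with clauses expressing

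$$a+a'=\sigma+2\tau. \tag{4}$$

Every carry out of position $p-1$ is set to 0 by an *overflow clause*. These clauses hold iff $\sum_is_ix_{ij}\le C$. Hence $\Phi(P,b)$ is satisfiable iff $m\le b$.

Fix a Frege system, that is, a finite, sound and implicationally complete set of schematic rules, over connectives that include $\bot,\neg,\vee,\leftrightarrow$. An *extended Frege refutation* of $\Phi$ is a sequence of formulas ending in $\bot$. Each formula is a clause of $\Phi$, or follows from earlier ones by a rule, or is an extension axiom $y\leftrightarrow\psi$ in which $y$ occurs neither in $\Phi$, nor in $\psi$, nor earlier. The choice of rules affects sizes only polynomially (Cook and Reckhow [7]).

We need one theorem of logic, due to Cook [6] and, in this form, to Buss (see [16, Chapter 9]). The theory $S^1_2$ is arithmetic with polynomial-time functions and with induction of polynomial length on NP properties.

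**Translation theorem.** *Let $\mathrm{Ver}$ be a polynomial-time predicate. Suppose $S^1_2$ proves that $\mathrm{Ver}(\Phi,\pi)$ implies that no assignment satisfies $\Phi$. Then, whenever $\mathrm{Ver}(\Phi,\pi)$ holds, an extended Frege refutation of $\Phi$ can be computed from $(\Phi,\pi)$ in polynomial time.*

**Theorem 3.4.** *There is an absolute constant $\kappa$ such that, given $(P,b)$, each of the following can be converted into each of the others in polynomial time:*

(i) *a $\kappa$-chain for $(P,b)$;*

(ii) *a refutation of the root of $(P,b)$;*

(iii) *an extended Frege refutation of $\Phi(P,b)$.*

*The chains and refutations obtained from* (iii) *use no shrinking.*

**Proof.** To pass from (i) to (ii), join the trees of the chain by their relaxation moves, and apply Lemma 2.2 to every overloaded subproblem.

To pass from (ii) to (iii), number the nodes in topological order. A satisfying assignment of $\Phi(P,b)$ gives a packing of the root. A packing of a node gives, in polynomial time, a packing of one of its successors. By induction on $i$, some node of index at least $i$ has a packing, which is absurd once $i$ exceeds the number of nodes. This uses only elementary properties of finite sums and induction of polynomial length on an NP property. The translation theorem therefore applies.

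It remains to pass from (iii) to (i). Let $S_0$ have tokens $t_1,\dots,t_n$ of weights $s_1,\dots,s_n$, all capacities equal to $C$, and no nogoods. Then $N(S_0)$ is obtained from the root by unpacking. We perform local steps in four stages.

*Stage 1: variables.* For each bin $j$ fix another bin $j^*$. Represent $x_{ij}$ and the variables of counter $j$ by Boolean tokens with true bin $j$ and false bin $j^*$. Define $x_{ij}$ to be true iff $t_i$ is in bin $j$. Define the initial bits as constants, and the outputs of each half adder from its inputs. Also define a token $t_{ij}$, which lies in bin $j^*$ if $t_i$ is in bin $j$, and in the bin of $t_i$ otherwise.

*Stage 2: capacities.* For one bin $j$ at a time, perform the following reweightings.

(α) For each $i$, set the weight of $t_i$ to 0, give weight $s_i$ to both $x_{ij}$ and $t_{ij}$, and increase $c_{j^*}$ by $s_i$. One of these two tokens lies in the bin of $t_i$ and the other in $j^*$, so (3) holds.

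(β) For each $r$, give weight $2^r$ to the initial bit at position $r$, and increase the capacity of its bin by $2^r$. Afterwards $c_j=2^p-1$.

(γ) Take the half adders in order. For one at position $r$, subtract $2^r$ from the weights of $a$ and $a'$, give weights $2^r$ to $\sigma$ and $2^{r+1}$ to $\tau$, and increase $c_{j^*}$ by $2^r$. By (4), the load of bin $j$ is unchanged. The load of bin $j^*$ grows by $2^r\big((1-\sigma)+2(1-\tau)-(2-a-a')\big)=2^r$. So (3) holds.

No weight becomes negative in (γ). A counter bit or carry at position $r$ has weight $2^r$ and is an input at most once, while $x_{ij}$ loses each binary digit of $s_i$ once.

Every carry $\tau$ out of position $p-1$ now has weight $2^p>c_j$, so we can infer the nogood "$\tau$ is true". We then undo the reweightings in reverse order, keeping the new nogoods, and go on to the next bin.

*Stage 3: clauses.* Define a Boolean token $[\psi]$ for every subformula $\psi$ of $\Phi$ or of the given refutation, working through the lines in order. The variables of $\Phi$ already have tokens. A compound formula is defined from its immediate subformulas. A variable introduced by $y\leftrightarrow\psi$ is defined as a copy of $[\psi]$. Any other variable, and $\bot$, is defined as false.

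Call $\psi$ *established* once "$[\psi]$ is false" is a nogood. Each counter clause and each overflow clause is established by one inference on a bounded number of tokens.

For the remaining clauses let $\delta_l=x_{i1}\vee\dots\vee x_{il}$, bracketed from the left. For $l=1,\dots,b$ and each $j\le l$, infer the nogood "$t_i$ is in bin $j$ and $[\delta_l]$ is false". This involves only $t_i$, $x_{il}$, $[\delta_l]$ and, for $l>1$, $[\delta_{l-1}]$. One more inference, on $\{t_i,[\delta_b]\}$, establishes $\delta_b$.

*Stage 4: the proof.* We establish the lines in order. An extension axiom needs one inference on $[y]$, $[\psi]$ and $[y\leftrightarrow\psi]$.

For a line obtained by a rule, let $X$ consist of the tokens of the instances of all subformulas of that rule. The size of $X$ depends only on the rule. A placement of $X$ that does not fail gives each token a truth value, respects the connectives displayed in the rule, and makes the premises true. The rule is sound, so the conclusion is true as well, and one inference establishes it.

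At the end every placement of $[\bot]$ is a nogood. Branching on this token and then on a guard leaves only overloaded subproblems. Hence $(0,\dots,0;\{1\})$ is a 2-reduction of the current subproblem, and it ends the chain.

We have made polynomially many local steps, each on at most $\kappa-1$ tokens for a constant $\kappa$. There are polynomially many nogoods, coordinates and items, and all entries have polynomial length. So a single $\beta$ of polynomial length serves throughout, and Lemma 3.3 gives the chain in polynomial time. □

### 3.4. Consequences

**Corollary 3.5.** *There is a $\kappa$-chain for $(P,b)$ iff $m>b$. All such pairs have $\kappa$-chains of polynomial size iff all unsatisfiable sets of clauses have extended Frege refutations of polynomial size.*

**Proof.** Extended Frege is complete, so Theorem 3.4 gives the first statement and the "if" part of the second.

Conversely, the standard reduction to Partition maps a set of clauses $\Psi$ to a pair $(P,2)$ that is feasible iff $\Psi$ is satisfiable. It converts satisfying assignments into packings by an explicit rule, whose correctness is provable in $S^1_2$. By the translation theorem, a chain for $(P,2)$ yields an extended Frege refutation of $\Psi$ in polynomial time. □

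**Corollary 3.6.** *Consider any kind of certificate for $m>b$ that can be checked in polynomial time and whose validity is provable in $S^1_2$. Such certificates can be converted into $\kappa$-chains in polynomial time. In particular, if the Gilmore–Gomory bound exceeds $b$, there is a $\kappa$-chain of size polynomial in $n$ and $C$.*

**Proof.** Combine the translation theorem with Theorem 3.4. For the last statement, the certificate is a basic optimal dual solution together with the knapsack table showing that no bin has dual value above 1. Its validity follows by induction along the table and summation over the bins. □

## 4. Lower bounds without splitting

We now forbid splitting and admit two much stronger rules in its place.

By the criterion of [18], a set $F'$ of items *dominates* a set $F$ if $F$ can be partitioned into classes, each assigned to a different item of $F'$ (its *host*) whose size is at least the total size of the class.

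A *fractional packing* of a subproblem gives each bin a probability distribution on the sets of free items that fit into it, so that every item is covered with total probability 1. This is the Gilmore–Gomory relaxation. Fractional packings survive shrinking, and an overloaded subproblem has none.

**Definition 4.1.** A *split-free search* for $(P,b)$ is a finite acyclic digraph of subproblems, containing the root, in which each node is of one of four types.

- *Branching*: the successors are produced by branching on an item.
- *Shrinking*: there is one successor, obtained by shrinking moves.
- *Completion*: a bin $j$ and a family $\mathcal F$ of sets fitting into it are chosen, such that every set fitting into it equals or is dominated by a member of $\mathcal F$. For each $F\in\mathcal F$ there is a successor with $F$ removed and $h_j=0$.
- *Bounding*: the node has no fractional packing and no successor.

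Again all nodes are infeasible. A completion with one successor is the reduction of [18], applied to a base item.

### 4.1. The instances

For some constant $0<\gamma\le1$ and every large even $k$, there is a 2-connected cubic graph $G=(V,E)$ on $k$ vertices in which at least $\gamma|S|$ edges leave each set $S$ of at most $k/2$ vertices. Almost every cubic graph has these properties [2, 3].

There are $b=2k$ bins, two *over* each vertex $v$, denoted $v$ and $v'$. They are joined by $6k$ *links*, each having a *gap*. Put $Q=4b$.

- Each edge $uv$ gives two links, $uv$ and $u'v'$, of gap $Q$.
- Each vertex $v$ gives three links between $v$ and $v'$, called *rungs*, of gaps $Q+1$, $Q-1$ and $2Q$.

Every bin lies on six links. Choose $d_v\in\{3,4\}$ with $\sum_vd_v\not\equiv|E|\pmod2$, and put $d_{v'}=7-d_v$.

By the theorem of Bose and Chowla [4], the links can be given positive integer codes $g_\ell=O(k^6)$ such that different multisets of six links have different code sums. The same then holds for multisets of any one smaller cardinality. Put $W=20Q$, $K=7W\max_\ell g_\ell$ and $C=20K$. The instance $P_k$ has the following items:

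- for each link $\ell$, two *link items*: a *light* one of size $K+Wg_\ell$, and a *heavy* one, larger by the gap of $\ell$;
- $b$ *spares*, of size 2;
- for each bin $x$, a large item of size $C-h_x$, where
$$h_x=\sum_{\ell\ni x}(K+Wg_\ell)+Qd_x+2 .$$

Thus $n=16k$ and $C=O(n^7)$. Since $h_x<7K$, the root has residual capacities $h_x$.

**Lemma 4.2.** *$P_k$ does not fit into $b$ bins, and $(P_k,b)$ has a $\kappa$-chain of polynomial size.*

**Proof.** The gaps add up to $7Qk=Q\sum_xd_x$. So the total size is $bC$, and a packing must fill every bin exactly. No bin holds seven link items, so each holds six.

The gaps and spares in a bin total at most $12Q+2b<W$. Hence the codes in bin $x$ add up to $\sum_{\ell\ni x}g_\ell$, and $x$ holds one item of each of its own links.

Suppose bin $v$ holds $e_v$ heavy items of gap $Q$ and $s$ spares, and let $a_1,a_2,a_3\in\{0,1\}$ indicate its heavy rung items. Then

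$$Qe_v+(Q+1)a_1+(Q-1)a_2+2Qa_3+2s=Qd_v+2 .$$

Since $Q$ is even, $a_1=a_2$. Since $|2s-2|<Q$, it follows that $e_v+2a_1+2a_3=d_v$. So $\sum_vd_v\equiv\sum_ve_v=|E|\pmod 2$, a contradiction.

Given $G$, the numbers $d_v$ and the codes, one can check in polynomial time that an instance has the above form and that the code sums are distinct. The argument just given uses only these facts and elementary properties of finite sums, so it can be carried out in $S^1_2$. Corollary 3.6 applies. □

**Lemma 4.3.** (a) *If $R\subseteq V$ and $|R|\le\gamma k/28$, then $G-R$ has a 2-connected block $H(R)$ with at least $\frac34k$ vertices.*

(b) *Let $\Delta>3/\gamma$ be an integer. If the vertices of $B\subseteq V$ have pairwise distances greater than $2\Delta$, then $G-B$ is connected.*

**Proof.** (a) The 2-edge-connected pieces of a largest component of $G-R$ form a tree. Let $H$ be a centroid of this tree, the pieces being weighted by their numbers of vertices. Each component $S$ of $G-R-H$ then has at most $k/2$ vertices and sends at most one edge to $H$. At least two edges leave $S$, so at least half of those leaving go to $R$. Hence $\gamma\sum|S|\le6|R|$, and $|H|\ge k-7|R|/\gamma\ge\frac34k$. As degrees are at most 3, $H$ is 2-connected.

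(b) Otherwise $G-B$ has a component $S$ with $|S|\le k/2$. Let $q$ be the number of its neighbours in $B$. Then $q\ge2$ and $\gamma|S|\le3q$. From each such neighbour a path leads through $S$ to another one. The first $\Delta$ inner vertices of these $q$ paths are all distinct. So $|S|\ge\Delta q>3q/\gamma$, a contradiction. □

We write $U(R)$ for the component of $G-R$ that contains $H(R)$. Both decrease as $R$ grows.

### 4.2. Almost perfect packings

A *configuration* $\alpha$ is an orientation of $G$ together with one bit, a *coin*, at each vertex. The *state* of a vertex consists of its coin and the directions of its three edges. A vertex $v$ is *satisfied* if its in-degree $e_v$ has the parity of $d_v$, and is a *defect* otherwise. Each vertex has eight satisfied states.

We use two standard facts. Reversing all edges of a path changes the parity of the in-degree at its two ends only. In a connected graph, all prescriptions of in-degree parities whose sum has the parity of the number of edges are met by the same positive number of orientations.

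A configuration determines an assignment $\Pi(\alpha)$ of the link items, in which the two items of a link go to its two ends. For an edge directed from $u$ to $v$, the heavy items go to bins $v$ and $u'$. Bin $v$ receives heavy rung items of total gap

$$0,\quad Q+1,\quad 2Q,\quad 3Q+1,\quad 4Q$$

when $d_v-e_v=0,1,2,3,4$, respectively. In the middle case the coin chooses between the rung of gap $2Q$ and the other two.

Add one spare to every bin. If $v$ is satisfied, bins $v$ and $v'$ are exactly full. If $v$ is a defect, bin $v$ is overfull by one unit and bin $v'$ has one unit free.

Suppose that $\alpha$ has a single defect, lying in $H=H(R)$. A satisfied state is *live* if it agrees with $\alpha$ outside $H$, that is, on the edges not in $H$ and on the coins of vertices not in $H$.

**Lemma 4.4.** *Let $z\in H$, and choose uniformly a configuration that agrees with $\alpha$ outside $H$ and has $z$ as its only defect. Then the state of each $v\ne z$ is uniform over its live states. Consequently, filling each bin according to a uniformly random live state, together with its own spare, gives a fractional packing of the root.*

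**Proof.** A vertex outside $H$ has one live state. For $v\in H$, the graph $H-v$ is connected and contains $z$, so all live states of $v$ have equally many extensions.

Any given item occurs in the bins over at most two vertices. Choosing $z$ different from these shows that the item is covered with total probability 1. □

Call a subproblem $\bar N$ *admissible* if it is obtained from the root as follows, for some $R$ as in Lemma 4.3(a) and some $\alpha$ whose only defect lies in $U(R)$. Some link items are put into bins over $R$, as prescribed by $\Pi(\alpha)$. Some bins receive one spare each, and at most $k/4$ of these bins are not over $R$.

**Lemma 4.5.** *An admissible subproblem has a fractional packing. Any shrinking of it that changes some size or residual capacity by 2 or more, or deletes an item, is feasible.*

**Proof.** By reversing a path in $U(R)$ we can move the defect to any vertex of $U(R)$ without affecting the items already packed. Moving it into $H(R)$ and applying Lemma 4.4 gives the first statement.

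For the second, move the defect to a vertex $v\in U(R)$ such that bin $v$ has no spare yet. Complete the assignment, with one spare per bin. Only bin $v$ is overfull, by one unit. The shrinking creates at least two units of room in some bin. If this bin is $v$, we have a packing. Otherwise move the spare of bin $v$ there. □

### 4.3. The exponential bound

**Theorem 4.6.** *Every split-free search for $(P_k,b)$ has $2^{\Omega(n)}$ nodes.*

**Proof.** We define a random walk through the search. It succeeds with probability at least $\frac34$, but it succeeds at any given node with probability $2^{-\Omega(k)}$.

*The walk.* Choose $z\in V$ uniformly, and then choose uniformly a configuration $\alpha$ whose only defect is $z$. We maintain a set $R$, an admissible subproblem $\bar N$, and a node $N$ that is a shrinking of $\bar N$. Initially $R=\emptyset$ and both subproblems are the root. Since $N$ is infeasible, Lemma 4.5 shows that $N$ is not a bounding node, and that

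$$\text{no item is deleted, and corresponding numbers of } N \text{ and } \bar N \text{ differ by at most } 1. \tag{5}$$

The walk proceeds according to the type of $N$.

- At a shrinking node, pass to the successor.
- At a branching on a spare, put it into a uniformly random bin that has no spare.
- At a branching on a link item, first add to $R$ the vertices under both ends of the link. Then pack the item as in $\Pi(\alpha)$.
- At a completion of bin $x$, first add its vertex to $R$. Let $F$ consist of the free items that $\Pi(\alpha)$ assigns to $x$, together with a spare if $x$ has none. Pack $F$ in $\bar N$, and pass to the successor of $N$ given by a set $F'\in\mathcal F$ that equals or dominates $F$.

The walk *aborts* as soon as an enlargement of $R$ gives $z\notin U(R)$. Until then all vertices of $R$ are satisfied, so the items fit and the required successors exist.

We must check that after a completion the new node is still a shrinking of the new $\bar N$. By (5), $F$ leaves at most 8 units unused in $N$, so each host exceeds its class by at most 8. The sizes of different link items differ by at least $Q-2$, and any two link items together are far larger than any one. Hence a class that contains a link item is hosted by that same item and contains nothing else. The spare of $F$, if there is one, is hosted by a spare that is no smaller. So removing $F'$ instead of $F$ amounts to a shrinking.

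Let $r=\lfloor\gamma k/30\rfloor$ and $q=\lfloor k/4\rfloor$. The walk *succeeds*, and stops, when a step ends with $|R|\ge r$ or with $q$ spares packed by branchings. We always have $|R|\le r+1\le\gamma k/28$, so $\bar N$ stays admissible. As the search is finite and acyclic, the walk either aborts or succeeds.

*Probability of success.* Given the course of a walk that has not aborted, $z$ is uniform on $U(R)$. Indeed, reversing a fixed path between two vertices of $U(R)$ is a bijection between the outcomes having these two defects, and it changes nothing that the walk has used.

Each enlargement of $R$ is determined by the previous course of the walk. So the quantity that equals $1/|U(R)|$ before an abort, and 0 afterwards, is a martingale. It starts at $1/k$ and never exceeds $4/(3k)$. The walk therefore succeeds with probability at least $\frac34$.

*What a node reveals.* Fix a node $N$ at which the walk can succeed. By (5), the sizes in $N$ show which link items are free.

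Call a link *open* at one of its bins if that bin has received neither of its items. In $N$, the residual capacity of bin $x$ equals $\sum(K+Wg_\ell)+\rho$, where the sum is over the open links of $x$. Here $0\le\rho<W$ and

$$\rho=Qd_x-(\text{total gap of the heavy items in }x)+2\,[x\text{ has no spare}]+\varepsilon,\qquad\varepsilon\in\{0,1\}. \tag{6}$$

Each residual capacity thus determines its set of open links and its value of $\rho$. A bin with six open links is identified by them, and (6) shows whether it has a spare. So $N$ alone determines the set $X$ of bins that hold a link item, and the set $Y$ of bins that hold a link item or a spare.

*Success through spares.* We have $|Y|\le2(r+1)+q\le k/2$, and each random spare is placed among at least $\frac32k$ bins. The probability that $q$ of them all fall into $Y$ is at most $3^{-q}$.

*Success with $|R|\ge r$.* Let $R_0$ be the set of vertices under $X$. Then $R_0\subseteq R$, and each vertex of $R$ is in $R_0$ or adjacent to it. So $r/4\le|R_0|\le k/2$, and at least $\gamma|R_0|/3$ vertices of $R_0$ have a neighbour outside $R_0$. Among these vertices choose greedily a set $B$ of size $\Omega(k)$ as in Lemma 4.3(b). It depends only on $N$.

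We claim that $N$ excludes at least one satisfied state of each $u\in B$. Take a bin $x\in X$ over $u$, and a link $\ell$ from $x$ to a bin that is not over $R_0$. If an item of $\ell$ is no longer free, it lies in $x$. Then $N$ determines the direction of the corresponding edge, and the claim holds.

Otherwise exactly two residual capacities of $N$ have $\ell$ open, and that of $x$ is the one with fewer than six open links. So $N$ determines the set $\Lambda$ of links of $x$ that are not open, which is nonempty and does not contain $\ell$. By (6), $N$ also determines, to within 3 units, the total gap that $\Pi(\alpha)$ gives to $x$ on $\Lambda$. It suffices to find two satisfied states for which this total differs by at least $Q-1$.

- Suppose $\Lambda$ contains a link $\ell'$ that is not a rung. Take a satisfied state in which exactly one of the edges of $\ell$ and $\ell'$ points to $u$, and reverse both. The rungs are unaffected, and the total changes by $Q$.
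- Suppose $\Lambda$ consists of rungs. The two choices of the coin in the case $d_u-e_u=2$ give $x$ complementary sets of heavy rung items. Another satisfied state gives $x$ all three or none. On $\Lambda$, this state differs from at least one of those two by at least $Q-1$.

This proves the claim.

If the walk succeeds at $N$, then $z\notin B$. Given $z\notin B$, the states of the vertices of $B$ are independent and uniform over the satisfied states, because $B$ spans no edge and $G-B$ is connected. All excluded states are therefore avoided with probability at most $(\frac78)^{|B|}$.

Hence the walk succeeds at $N$ with probability $2^{-\Omega(k)}$, and the theorem follows. □

### 4.4. Search trees

Splitting is of no help on these instances if different branches are never merged.

**Corollary 4.7.** *Consider a tree, rooted at the root of $(P_k,b)$, that uses branching, arbitrary relaxations and bounding. Suppose the bins are kept distinct, so that a branching has a separate child for each bin in which the item fits. Then the tree has $2^{\Omega(n)}$ nodes.*

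**Proof.** We build a tree without relaxations that is no larger. To a node $N$ we associate a subproblem $\bar N$, and we charge each free item of $N$ to a free item of $\bar N$ or to a bin. The charge on an item is at most its size, and the charge on bin $j$ is at most $h_j-\bar h_j$. Relaxations of $N$ preserve this property.

Suppose $N$ branches on $x$. If $x$ is charged to bin $j$, keep only child $j$. If $x$ is charged to an item $i$, branch on $i$ in $\bar N$. For each bin $j$ in which $i$ fits, follow child $j$ of $N$ and transfer the remaining charge on $i$ to bin $j$.

A fractional packing of $\bar N$ gives one of $N$, so bounding nodes remain bounding nodes. Theorem 4.6 applies. □

Finally, consider the set partitioning model. It has a variable $\lambda_F\ge0$ for each set $F$ of items that fits into a bin, a row $\sum_{F\ni i}\lambda_F=1$ for each item $i$, and the constraint $\sum_F\lambda_F\le b$.

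A *branch-and-price tree* branches by partitioning the allowed sets that contain some item $i$ into classes, and each child forbids all classes but one. This includes Ryan–Foster branching and branching on single variables.

A *cut on $S$*, for a set $S$ of items, is an inequality that involves only sets meeting $S$ and holds for every 0–1 vector on the allowed sets satisfying the rows of $S$. Subset-row cuts are of this kind. At each leaf the linear program, with its cuts, must be infeasible.

**Theorem 4.8.** *Every branch-and-price tree for $(P_k,b)$ whose cuts are on sets of at most $n/64$ items has $2^{\Omega(n)}$ leaves.*

**Proof.** We descend the tree, maintaining a set $R$ and a configuration $\alpha$ whose only defect lies in $H(R)$. Initially $R=\emptyset$. Give each bin its own spare and its large item. Call the contents of a bin under a live state a *live set*. We keep all live sets allowed.

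While $|R|\le r$, with $r$ as above, the current node is not a leaf. To see this, let $\lambda$ be the fractional solution of Lemma 4.4, and consider a cut on $S$. The items of $S$ occur in live sets over at most $2|S|\le k/2$ vertices. Choose $z\in H(R)$ outside these vertices. Each configuration in Lemma 4.4 gives, through its bins not over $z$, a 0–1 vector on the allowed sets that satisfies the rows of $S$. On the sets meeting $S$ the average of these vectors is $\lambda$, so $\lambda$ satisfies the cut.

Suppose the node branches on item $i$. If all live sets containing $i$ are in one class, pass to that child.

Otherwise, among the classes containing a live set, choose the one whose subtree has fewest leaves, and choose a live set $F$ in it. The set $F$ has $\lambda_F<1$, so it belongs to a vertex $v\in H(R)$. By Lemma 4.4 there is a configuration that agrees with $\alpha$ outside $H(R)$, produces $F$, and has its only defect in $H(R\cup\{v\})$. Adopt this configuration and add $v$ to $R$. No new set becomes live, and $F$ is now the only live set containing $i$.

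Each enlargement of $R$ at least halves the number of leaves below the current node. So the tree has at least $2^r$ leaves. □

Theorems 4.6 and 4.8 do not cover cuts derived from all the rows, nor pruning against a stored subproblem by a test that splits items. For refutations with unrestricted splitting, Theorem 3.4 shows that a superpolynomial lower bound would also be one for extended Frege.
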